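# Trajectory Alignment Through Chaos: Gradient Descent Follows the Bifurcation Diagram in Almost Every Unimodal Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Yun (2023) observe that gradient descent (GD) at the Edge of Stability traces the bifurcation diagram of a one-dimensional map, including its fractal part. They prove this *trajectory alignment* on the period-2 branch. We prove alignment through period-doubling cascades, periodic windows and chaos, for losses with one sharp direction, unimodal dynamics in that direction, and any number of flat directions. For almost every $C^r$ loss of this kind and most small step sizes, the iterates are distributed according to the physical measure of the map at almost every parameter where it is hyperbolic, or Collet–Eckmann with slow recurrence. Near the tanh neuron of Song and Yun, these parameters fill all but an arbitrarily small part of the unimodal range. The flat coordinates follow an averaged differential equation. The algorithm is plain GD, without injected noise, and an explicit example shows that "almost every" cannot be replaced by "every".

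## 1 Introduction

A large step size changes both the path that GD takes and the solution that it finds. Cohen et al. (2021) showed that neural networks are typically trained at the *Edge of Stability* (EoS), where the top Hessian eigenvalue reaches or exceeds $2/\eta$ for step size $\eta$. The iterates then oscillate across a valley of the loss, and the oscillation drives a slow motion along it. To predict that motion, one must know the statistics of the oscillation.

**Motivating observations.** Song and Yun (2023) ran GD on losses such as $\mathcal L(x,y)=\frac12(\tanh(x)y)^2$. Whatever the initialization, the iterates drew the bifurcation diagram of $x\mapsto x-\eta\,\partial_x\mathcal L(x,y)$, with $y$ as control parameter. This diagram resembles that of the logistic map. Their theorems concern its period-2 branch. Three obstacles arise beyond it.

- Periodic windows are dense, while chaotic parameters can have positive measure. The statistics of the map do not vary continuously with the parameter.
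- A window contracts the oscillating coordinate exponentially. Afterwards, an open set of initializations may follow one atypical orbit for a long time.
- The parameter is driven by the oscillation. This feedback could keep returning the orbit to the critical point and suppress chaos.

### 1.1 Our contributions

- In Section 2, we set up a class of valley losses in any dimension. We describe the bifurcation diagram by physical measures, which makes alignment meaningful in the chaotic regime.
- In Section 3, we prove alignment of noise-free GD for almost every $C^r$ loss in the class, for any fixed $r\ge6$ (Theorem 3.1). We derive the averaged flow (Theorem 3.2) and show that exceptional losses exist (Proposition 3.3). The diagram may be crossed in either direction.
- In Section 4, we apply these results to almost every small perturbation of the tanh neuron with squared loss.

### 1.2 Related works

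Ahn et al. (2023) and Song and Yun (2023) analyze period-2 oscillations in small models. Gan (2026a,b) and MacDonald and Vidal (2026) extend the analysis of the first period doubling to broader classes of losses. Damian et al. (2023) and Cohen et al. (2025) describe the slow motion by a constrained or *central* flow. Berthier (2026) derives this flow formally in sharp valleys, and Triggiano (2026) proves averaging principles for it. These works concern the period-2 regime. Chen et al. (2024) prove chaos for GD in models governed by a map with a fixed parameter, and Kalra et al. (2025) study a period-doubling route to chaos in networks.

In dynamical systems, our question is one of *fully coupled averaging*. It is understood when the fast motion is uniformly hyperbolic or expanding (Kifer, 2009; De Simoi and Liverani, 2018). Korepanov et al. (2017) allow Collet–Eckmann fast maps, but these do not depend on the slow variable. Baladi and Viana (1996) prove stability of a fixed chaotic unimodal map under noise. For analytic systems, slow passage through a period doubling is delayed, which obstructs alignment (Baesens, 1991; Neishtadt et al., 1996). We know of no earlier averaging principle for a deterministic, fully coupled system whose only fast variable runs through the windows and chaos of a unimodal family.

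Our proof borrows the binding periods of Benedicks and Carleson (1985), the transversality sum of Tsujii (1993), and the counting argument of Misiurewicz (1976). It identifies limit measures by the entropy formula, as Cowieson and Young (2005) do. Perturbing along a finite orbit to prove prevalence is in the spirit of Kaloshin and Hunt (2007). The main new step is the exclusion of frequent returns to the critical point (Lemmas B.5 and B.6).

## 2 Preliminaries

**Notations.** We write $\nu(\varphi)=\int\varphi\,d\nu$, $|S|$ for Lebesgue measure, and $W_1$ for the Wasserstein distance. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of the step size. For an invariant probability $\nu$ of an interval map $f$, $\mathrm{Ent}(\nu)$ is its entropy and $\Lambda(\nu)=\nu(\log|f'|)$ is its Lyapunov exponent.

### 2.1 Problem settings

We run GD with step size $\eta$ on

$$\mathcal L(x,Y)=\eta^{-1}\big[V(x,A(\sqrt\eta\,Y))+R(\sqrt\eta\,Y)\big],\qquad x\in\mathbb R,\ Y\in\mathbb R^d .$$

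Here $R$ is the loss along the valley, and the *level* $a=A(\sqrt\eta Y)$ controls its cross-section. The choice $V=\frac a2\phi(x)^2$, $A(y)=y^2$, $R=0$ gives exactly $\frac12(\phi(x)Y)^2$.

With $y=\sqrt\eta\,Y$ and $a_t=A(y_t)$, the update is

$$x_{t+1}=f_{a_t}(x_t),\qquad y_{t+1}=y_t-\eta\big[\partial_aV(x_t,a_t)\nabla A(y_t)+\nabla R(y_t)\big],\tag{1}$$

where $f_a(x)=x-\partial_xV(x,a)$. We also allow $f_a(x)=\partial_xV(x,a)-x$ on $x\ge0$. This describes a loss that is even in $x$, when the iterates alternate in sign and $x_t$ denotes their absolute value.

Fix $y_0$, put $a_0=A(y_0)$, and fix a range of levels $\mathcal A=[a_{\rm end},a_0]$.

**Assumption 2.1.** The functions $V,A,R$ are $C^r$, with $r\ge6$. The following hold for all $a$ in a compact neighborhood $\mathcal A'$ of $\mathcal A$.

1. The map $f_a$ is S-unimodal on a compact interval. That is, it has one critical point $c_a$, which is nondegenerate, and negative Schwarzian derivative. Both endpoints map to one endpoint, a repelling fixed point.
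2. There is a compact subinterval $I_a$, continuous in $a$, whose interior contains $c_a$ and $f_a(I_a)$.
3. The set $A^{-1}(\mathcal A')$ is compact, and $\langle\nabla A,\ \partial_aV\,\nabla A+\nabla R\rangle>0$ whenever $A(y)=a$ and $x\in I_a$.

These conditions persist under small $C^r$ perturbations of $V$ and $R$. For small $\eta$ and $x_0\in I_{a_0}$, they give $x_t\in I_{a_t}$ and $a_t-a_{t+1}\asymp\eta$. The orientation of $a$ is only a convention, since we may replace $a$ by $-a$.

### 2.2 Bifurcation analysis

**Definition 2.2 (tame level).** A map $f=f_a$ with critical point $c$ is *regular* if it has a hyperbolic attracting cycle. It is *chaotic* if it satisfies the Collet–Eckmann and slow recurrence conditions

$$\liminf_{j\to\infty}\tfrac1j\log|(f^j)'(f(c))|>0,\qquad \lim_{j\to\infty}\tfrac1j\log|f^j(c)-c|=0 .$$

In either case the level $a$ is *tame*. The set of tame levels in $\mathcal A$ is $\mathcal T$.

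We use the following published results.

- **(F1)** If $f_a$ is regular, its cycle attracts $c_a$, and the complement of the basin is a uniformly expanding null set (de Melo and van Strien, 1993). We let $\mu_a$ be uniform on the cycle.
- **(F2)** If $f_a$ is chaotic, it has a unique absolutely continuous invariant probability $\mu_a$ (de Melo and van Strien, 1993). Moreover, $\Lambda(\nu)>0$ for every invariant probability $\nu$ (Nowicki and Sands, 1998; Bruin and Keller, 1998).
- **(F3)** If $\nu$ is ergodic and $\Lambda(\nu)>0$, then $\mathrm{Ent}(\nu)\le\Lambda(\nu)$ (Ruelle, 1978). Equality implies that $\nu$ is absolutely continuous (Ledrappier, 1981).
- **(F4)** Suppose that $V$ is analytic and has a regular level. Then $|\mathcal A\setminus\mathcal T|\to0$ along any sequence of losses converging to $V$ in $C^r$ (Avila and Moreira, 2003, Theorem B and Remark 3.2).

The last result is stated there for $C^2$ convergence of even unimodal families. To reduce to that case, write $f_a=f_a(c_a)\pm\psi_a^2$ with $\psi_a$ a diffeomorphism, conjugate by $\psi_a$, and rescale.

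The measure $\mu_a$ is *physical*: it gives the time averages of almost every orbit of $f_a$. Its support is the slice of the bifurcation diagram at $a$. Chaotic levels have positive measure for open sets of families (Jakobson, 1981; Benedicks and Carleson, 1985).

### 2.3 Almost every loss

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ on the *plateau* $[-\frac12,\frac12]$. For a vector argument, $\chi$ denotes the product over coordinates. Put $Q=r+2$. We add to $V$ and $R$, respectively,

$$\begin{aligned}
&\delta\sum_{m\ge1}2^{-Qm}\Big[\sum_i(b_{m,i}+b'_{m,i}a)\int_{-\infty}^x\chi(2^ms-i)\,ds+\sum_k\xi_{m,k}\,x\,\chi(2^ma-k)\Big],\\
&\delta\sum_{m\ge1}2^{-Qm}\sum_{k\in\mathbb Z^d}\langle\xi'_{m,k},y\rangle\,\chi(2^my-k).
\end{aligned}\tag{2}$$

The inner sums run over the bumps meeting a fixed box around the region in Assumption 2.1. All scalar coefficients are independent and uniform on $[-1,1]$. The perturbation has $C^r$ norm $O(\delta)$. We take $\delta>0$ so small that Assumption 2.1 holds for all values of the coefficients.

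The perturbation is drawn once and does not depend on $\eta$. Since the base loss is arbitrary, a property that holds almost surely is *prevalent* in the sense of Hunt et al. (1992). In particular, it holds on a dense set of losses satisfying Assumption 2.1.

## 3 Trajectory Alignment of GD: Beyond Period Two

Let $t(a)$ be the first time with $a_t\le a$. The empirical slice of the trajectory at level $a$ is

$$\mu_a^\eta=\frac1N\sum_{j=0}^{N-1}\delta_{x_{t(a)+j}},\qquad N=\lceil\log^2(1/\eta)\rceil .$$

From now on, $V,R,f_a,\mu_a$ and $\mathcal T$ refer to the perturbed loss. The proofs are in the appendices.

### 3.1 Alignment

**Theorem 3.1 (trajectory alignment).** *Let the base loss satisfy Assumption 2.1, and let $\pi$ be any probability on $I_{a_0}$. Almost every perturbed loss has the following property. If $x_0\sim\pi$ and $\eta$ is drawn independently and uniformly from $(0,\eta_0)$, then*

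$$\int_{\mathcal T}W_1(\mu_a^\eta,\mu_a)\,da\longrightarrow0\qquad\text{in probability as }\eta_0\to0 .$$

The measure $\pi$ may be a point mass. Once the step size and initialization are chosen, the run is deterministic. The limit does not depend on the initialization, and it specifies how often GD visits each part of the diagram. The proof also applies when the unperturbed fast–slow map is not a gradient step.

### 3.2 The averaged flow

At levels that are not tame, put $\mu_a=\delta_{c_a}$ as a placeholder. Consider

$$\dot y=-\nabla R(y)-\bar g(A(y))\,\nabla A(y),\qquad \bar g(a)=\int\partial_aV(x,a)\,d\mu_a(x).\tag{3}$$

**Theorem 3.2 (averaged flow).** *Equation (3) has a unique absolutely continuous solution from $y_0$, up to the time $\tau_{\rm end}$ at which it reaches level $a_{\rm end}$. In the setting of Theorem 3.1,*

$$\sup_{\tau\le\min\{\tau_{\rm end},\,\eta t(a_{\rm end})\}}\|y_{\lfloor\tau/\eta\rfloor}-y(\tau)\|\le C|\mathcal A\setminus\mathcal T|+o(1),$$

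*and, for every Lipschitz function $\Phi$,*

$$\Big|\eta\sum_{t<t(a_{\rm end})}\Phi(x_t,y_t)-\int_0^{\tau_{\rm end}}\mu_{A(y(\tau))}\big(\Phi(\cdot,y(\tau))\big)\,d\tau\Big|\le C_\Phi|\mathcal A\setminus\mathcal T|+o(1).$$

*The terms $o(1)$ tend to zero in probability. The constants are uniform over small perturbations.*

Like the central flow, (3) is gradient flow corrected by a multiple of $\nabla A$. In the central flow, a sharpness constraint fixes that multiple. Here the physical measure fixes it, and it need not be continuous.

### 3.3 Exceptional losses

The next example is an elementary case of bifurcation delay.

**Proposition 3.3.** *The unperturbed loss with $V=\frac12(1-a)x^2+\frac13x^3$, $A(y)=y$ and $R(y)=10y$ satisfies Assumption 2.1 on $\mathcal A=[-\frac65,-\frac12]$. For all $x_0$ near $0$, alignment fails at every level in $(-\frac65,-1)$, although these levels are regular.*

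## 4 Chaos in Squared Loss: The tanh Neuron

For $\frac12(\tanh(x)Y)^2$, the level is $a=\eta Y^2$. This is $2/q$ in the reparameterization of Song and Yun (2023), so the EoS threshold is $a=2$. The absolute value of $x_t$ evolves by

$$f_a(x)=a\tanh(x)\operatorname{sech}^2(x)-x .$$

Let $a_\star$ be the first $a>2$ at which the maximum of $f_a$ on $x\ge0$ equals its positive zero. Numerically, $a_\star\approx4.64$. On $(2,a_\star)$, the family runs from an attracting fixed point, which is the period-2 branch of GD, up to a full unimodal map.

**Corollary 4.1.** *Let $\mathcal A\subset(2,a_\star)$ be a compact interval, and let $r\ge6$ and $\theta>0$. For all small $\delta$, almost every perturbation (2) of the tanh model, extended evenly in $x$, satisfies the conclusions of Theorems 3.1 and 3.2, with $|\mathcal A\setminus\mathcal T|<\theta$.*

## 5 Conclusion

For typical smooth losses in our class, trajectory alignment persists through periodic windows and chaos without noise. Several questions remain open. The theorem does not decide the case of a particular analytic loss, including the unperturbed tanh model. It says nothing at levels that are not tame, and we show only that these have small measure near analytic losses with a regular level. Finally, several interacting sharp directions would require a theory of physical measures in higher dimensions.

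## A Estimates for a Single Tame Map

Fix a tame map $f:I\to\operatorname{int}I$ with critical point $c$ and physical measure $\mu$. Constants may depend on $f$. Put

$$B=\max\{2,\|f'\|_\infty\},\qquad v_j=f^j(c),\qquad P_j=(f^j)'(v_1),\qquad D_j=|P_j|.$$

Fix a positive integer $C_0$. If $f$ is chaotic, we require

$$D_j\ge e^{2j/C_0}\quad\text{for all large }j.\tag{4}$$

For small $\varepsilon>0$, put $\rho=\varepsilon^{3/4}$ and $E=\{v_j:1\le j\le C_0\log(1/\varepsilon)\}$. An *$\varepsilon$-path* of length $n$ is a sequence $x_0,\dots,x_n\in I$ with

$$|x_{t+1}-f(x_t)|\le\varepsilon+\varepsilon^{1/4}\operatorname{dist}(x_t,E\cup\{c\}).$$

Its *itinerary* is the sequence of signs of $x_t-c$ for $t<n$. Its *expansion* is $J=\prod_{t<n}|f'(x_t)|$. We define safe paths and their weights as follows.

- If $f$ is chaotic, a time $t$ is *deep* if $|x_t-c|<\rho$. The path is *safe* if no $t<n$ is deep. Its weight is $w=\max\{\rho,\operatorname{dist}(x_n,E)^6\}/J$.
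- If $f$ is regular, fix an open neighborhood $O$ of $c$ and the attracting cycle, with closure in the basin. The path is *safe* if $x_t\notin O$ for $t<n$. Its weight is $w=1/J$.

The first lemma follows a path after a close approach to $c$. The second shows that safe paths expand, and that those with atypical statistics have exponentially small total weight.

**Lemma A.1 (binding).** *Let $f$ be chaotic and $\alpha\in(0,1)$. For small $u\ge\varepsilon$, let $n_*$ be the first index with $D_{n_*}\ge u^{-\alpha}$. Then $n_*\asymp\log(1/u)$. Every $\varepsilon$-path with $|x_0-c|\le u^{3/4}$ satisfies, for $1\le j\le n_*$ within its length,*

$$|x_j-v_j|\lesssim u^{1-\alpha},\qquad |v_j-c|\ge u^{o(1)},\qquad \tfrac12D_j\le\prod_{i=1}^j|f'(x_i)|\le2D_j .$$

*Proof.* By (4) and $D_j\le B^j$, we have $n_*\asymp\log(1/u)$ and $v_1,\dots,v_{n_*}\in E$. Slow recurrence gives the middle bound, and hence $|f'(v_j)|\ge u^{o(1)}$.

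Put $e_j=|x_j-v_j|$. Then $e_1\lesssim u$ and

$$e_{j+1}\le\big(|f'(v_j)|+Ce_j+u^{1/4}\big)e_j+u .$$

Suppose that $e_i\le u^{(1-\alpha)/2}$ for all $i\le j$, where $j<n_*$. The product over $i\le j$ of $1+(Ce_i+u^{1/4})/|f'(v_i)|$ is then $1+o(1)$. Therefore

$$e_{j+1}\le2D_j\Big(e_1+u\sum_iD_i^{-1}\Big)\lesssim u^{1-\alpha}.$$

This closes the induction. The derivative bound follows because $\sum_{i\le n_*}e_i/|f'(v_i)|=o(1)$. ∎

Let $Z_n$ be the sum, over itineraries of length $n$, of the supremum of $w$ over safe $\varepsilon$-paths with that itinerary. For continuous $\varphi$ and $\theta>0$, define $Z_n(\varphi,\theta)$ in the same way, using only paths with $|\frac1n\sum_{t<n}\varphi(x_t)-\mu(\varphi)|\ge\theta$.

**Lemma A.2 (expansion and counting).** *Each bound below holds for all $n$ and all sufficiently small $\varepsilon$, with constants independent of both.*

*(a) There is $\lambda>0$ such that every safe path has $w\lesssim e^{-\lambda n}$.*

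*(b) For each $\gamma>0$, $Z_n\lesssim e^{\gamma n}$.*

*(c) If $f$ is chaotic, then for each $\varphi,\theta$ there is $\lambda'>0$ with $Z_n(\varphi,\theta)\lesssim e^{-\lambda'n}$. If $f$ is regular, $Z_n$ itself satisfies such a bound.*

*Proof.* **Step 1: blocks.** Fix a small radius $s>0$. In the chaotic case, scan a safe path from left to right. When $|x_t-c|<s$, apply Lemma A.1 with $u=|x_t-c|^{4/3}\ge\varepsilon$ and $\alpha=7/8$. Call $\{t,\dots,t+n_*\}$ a *block*, and resume after it. Times $t<n$ in blocks are *bound*, and the others are *free*. In the regular case all times are free.

A complete block contributes $\gtrsim u^{3/4}u^{-7/8}=u^{-1/8}$ to $J$. This is at least $e^{\lambda_1(n_*+1)}$, for some $\lambda_1\in(0,1/C_0)$ independent of small $s$.

If the last block is cut off after $j$ terms, it contributes $\gtrsim u^{3/4}e^{\lambda_1j}$. In that case $u^{3/4}\ge\rho$, and Lemma A.1 gives $u^{3/4}\gtrsim\operatorname{dist}(x_n,E)^6$. Hence

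$$\log w\le C-\sum_{t\text{ free}}\log|f'(x_t)|-\lambda_1\#\{t\text{ bound}\}.\tag{5}$$

In particular, $Z_n\le C^{n+1}$ uniformly in small $\varepsilon$.

**Step 2: limit measures.** Take $\varepsilon_k\to0$ and $n_k\to\infty$. Let $\Omega_k$ be a nonempty set of safe $\varepsilon_k$-paths of length $n_k$ with distinct itineraries, and put $S_k=\sum_{\Omega_k}w$. Choose a path with probability $w/S_k$. If $H_k$ is the Shannon entropy of this choice, then

$$\log S_k=H_k+\mathbb E\log w.\tag{6}$$

Pass to a subsequence along which $\mathbb E\frac1{n_k}\sum_{t<n_k}\delta_{x_t}\to\nu$. Arrange also that the same sum over free times converges to a measure $\nu^s\le\nu$, for each $s$ in a sequence tending to zero.

The measure $\nu$ is invariant. In the regular case it vanishes on $O$, and therefore on the basin. By (F1) and (F2), its ergodic components have positive exponents. In particular, $\log|f'|\in L^1(\nu)$, and $\nu$ gives no mass to $c$ or its preimages.

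By weak-* compactness in $L^\infty(\nu)$, there are a measure $\nu^0\le\nu$ and a subsequence of radii such that $\nu^s(\psi)\to\nu^0(\psi)$ for every $\psi\in L^1(\nu)$. Complete blocks have length at least some $\ell_s$, which tends to infinity as $s\to0$. Thus the free times form at most $n_k/\ell_s+2$ intervals, and $\nu^0$ is invariant.

Write $\nu^0=\beta\bar\nu$, with $\bar\nu$ an invariant probability. If $\beta=0$, take $\bar\nu=\nu$. By (5),

$$\limsup_k\tfrac1{n_k}\mathbb E\log w\le-\beta\Lambda(\bar\nu)-\lambda_1(1-\beta).\tag{7}$$

**Step 3: entropy.** Fix an integer $G$. Let $X_t$ be the word of signs at times $t,\dots,t+G-1$ if $t$ is free, and a dummy symbol otherwise. In this step, $o(1)$ refers to $k\to\infty$ followed by $s\to0$.

The positions of the blocks and their first signs have entropy $o(1)n_k$. By Lemma A.1, they determine the signs at all bound times. For each residue class modulo $G$, the words $X_t$ in that class determine all but $G(n_k/\ell_s+3)$ of the other signs. Averaging over the classes and using concavity of entropy gives

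$$H_k/n_k\le H(\bar X)/G+o(1),$$

where $\bar X$ is $X_t$ at a uniformly random time $t\le n_k-G$.

The probability that $\bar X$ is a given word tends to the $\nu^0$-measure of the corresponding cylinder of $f$, because the boundary of that cylinder is $\nu$-null. So the limit of $H(\bar X)$ is at most $\log2$ plus $\beta$ times the $\bar\nu$-entropy of the partition into $G$-cylinders. Letting $G\to\infty$ and using (6) and (7), we obtain

$$\limsup_k\tfrac1{n_k}\log S_k\le\beta\big(\mathrm{Ent}(\bar\nu)-\Lambda(\bar\nu)\big)-\lambda_1(1-\beta)\le0.\tag{8}$$

The last inequality is (F3).

**Step 4: conclusion.** If one of the assertions fails, it fails along some $\varepsilon_k\to0$ with unbounded constants. Step 1 then forces $n_k\to\infty$. Choose for each relevant itinerary a path attaining at least half the supremum.

Failure of (b) contradicts (8). Failure of (a) gives single paths with $w\ge e^{-n_k/k}$, which contradicts (7).

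Failure of (c) gives sets with $S_k\ge e^{-n_k/k}$. In the chaotic case we may assume that all their averages deviate in the same direction, so $\nu\ne\mu$. Equality must hold in (8). Thus $\beta=1$, $\nu=\bar\nu$, and $\mathrm{Ent}(\nu)=\Lambda(\nu)$. By (F3) and ergodic decomposition, $\nu$ is absolutely continuous. This contradicts (F2) in the chaotic case and (F1) in the regular case. ∎

## B Proof of Theorem 3.1

**Intuition.** The level is monotone, so GD meets each fine feature of the loss in the flat directions only once. These features act as an extremely weak noise. This suffices to make safe segments typical (Lemma B.4), but it cannot prevent deep times.

Features in the $x$-direction are much stronger, but GD meets them repeatedly. A *first* visit to one makes a subsequent deep time unlikely (Lemma B.5). After each deep time, the expansion along the critical orbit converts the current level into a position. Many deep times therefore force many first visits (Lemma B.6). Together, these facts show that deep times are rare.

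### B.1 Conditioning

Fix an interior level $a^*$ of $\mathcal A$, an initial point, and an integer $C_0$. Let $f=f_{a^*}$ and $I=I_{a^*}$. When $f$ is chaotic, define

$$\Theta=\sum_{j\ge0}\frac{\partial_af_a(v_j)|_{a=a^*}}{P_j}.$$

**Lemma B.1.** *Almost surely, if $f$ is chaotic then $\Theta\ne0$.*

*Proof.* Moving $(b_{m,i},b'_{m,i})$ in the direction $(-a^*,1)$ leaves $f$ unchanged. It changes $\Theta$ affinely, at a rate that is a nonzero multiple of $\sum_j\chi(2^mv_j-i)/P_j$.

This sum is nonzero when $m$ is large and $c$ is on the plateau of the bump, because $\sum_jD_j^{-1}<\infty$ and $v_j\ne c$ for $j\ge1$. For each $(m,i)$, Fubini's theorem shows that the event where this sum is nonzero and $\Theta=0$ is null. ∎

Put $L=\log(1/\eta)$ and $\varepsilon=\eta L^3$, and define $\rho$ and $E$ as in Appendix A. Let $h=2^{-m}$ and $h_1=2^{-m_1}$ be the largest dyadic scales with $h^Q\le\eta^{1/2}$ and $h_1\le\eta^2$. Put $\sigma=\delta h_1^Q$. We call the following coefficients *active*:

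- the $b_{m,i}$ whose bump has support at distance at least $h$ from $E\cup\{c\}$;
- the $\xi_{m_1,k}$ whose bump does not contain $a^*$ in its support;
- all the $\xi'_{m_1,k}$.

Changing active coefficients does not change $c$ or $E$, and so does not change which coefficients are active. Let $\mathcal G_\eta$ be generated by the active index set and all the other coefficients. Given $\mathcal G_\eta$, the active coefficients are therefore independent and uniform.

Through Proposition B.7, fix a realization for which $f$ is either regular, or chaotic with (4) and $\Theta\ne0$. Probabilities refer to resampling the active coefficients. The map $f$ stays fixed, and $\eta$ is sufficiently small.

The resampled fast maps $F_a$ are uniformly $C^2$ in $(x,a)$. They have the same $a$-derivative at $a^*$ as $f_a$, and

$$F_{a^*}=f+\zeta,\qquad|\zeta'|\lesssim h^{Q-1}=o(\varepsilon^{1/4}),\qquad \zeta=0\ \text{ within distance }h\text{ of }E\cup\{c\}.$$

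Shift time so that $t(a^*)=-2$. For $0\le t\le3N$ we have $|a_t-a^*|\lesssim\eta N=o(\varepsilon)$, so $(x_t)$ is an $\varepsilon$-path.

A step *reads* a coefficient if the current point lies in the support of its bump. The level falls by $\asymp\eta\gg h_1$ at each step. Hence every $\xi$ or $\xi'$ of scale $m_1$ read at a time $t\ge-1$ is active and is read at no other time.

### B.2 The effect of one coefficient

A coefficient $b_{m,i}$ may be read more than once. The next lemma ensures that later readings cannot cancel the first.

In the chaotic case, choose $p_0$ with $\sum_{n>p_0}e^{-\lambda n/2}\le\frac18$. Let $E'$ consist of $c$, the set $E$, and all periodic points of period at most $p_0$. These periodic points are repelling, hence finite in number. Thus $\#E'\lesssim L$.

**Lemma B.2 (loops).** *Let $f$ be chaotic. For a sufficiently small constant $\kappa>0$, put $h'=\eta^{4\kappa}$. If a safe $\varepsilon$-path of length $n\ge1$ has $\operatorname{dist}(x_0,E')\ge h'$ and $|x_n-x_0|\le2h$, then $n>p_0$ and $J\ge e^{\lambda n/2}$.*

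*Proof.* Put $n_1=(14/\lambda)\log(1/h')$. Choose $\kappa$ so small that $n_1\le C_0\log(1/\varepsilon)$ and $B^{n_1}h^{1/2}=o(h')$. The error at each step of the path is at most $h$.

If $n\le p_0$, then $|f^n(x_0)-x_0|\lesssim h$. The zeros of $f^n(x)-x$ are simple, so $\operatorname{dist}(x_0,E')\lesssim h$, a contradiction.

If $n\ge n_1$, Lemma A.2(a) gives $J\gtrsim(h')^6e^{\lambda n}\ge e^{\lambda n/2}/h'$, which suffices.

Suppose that $n<n_1$. No $x_t$ with $t<n$ is within $h^{1/2}$ of $c$, since otherwise $x_n$ would be within $O(B^nh^{1/2})=o(h')$ of $E$. Repeating $x_0,\dots,x_{n-1}$ periodically therefore gives a safe $3h$-path. Lemma A.2(a), applied to $k$ repetitions, gives $J^k\gtrsim h^{3/4}e^{\lambda nk}$. Letting $k\to\infty$ yields $J\ge e^{\lambda n}$. ∎

**Lemma B.3 (separation).** *Consider two runs with the same state at time $s$, at a level within $O(\eta N)$ of $a^*$. Suppose that their losses differ in one active coefficient, which is either*

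*(i) a $\xi_{m_1,k}$ with $a_s$ on its plateau, or*

*(ii) a $b_{m,i}$ with $x_s$ on its plateau, where $f$ is chaotic and $\operatorname{dist}(x_s,E')\ge h'$.*

*Suppose that the two paths from time $s+1$ to $s+n+1$, with $n\le N$, are safe and have the same itinerary. Let $J,\tilde J$ be their expansions, and put $\Delta_t=x_t-\tilde x_t$. Then*

$$|\Delta_{s+1}|\le4|\Delta_{s+n+1}|\,(J\tilde J)^{-1/2}.$$

*Proof.* The flat coordinates agree at time $s+1$. By (1), their later difference is $\lesssim\eta N\max_{j\le t}|\Delta_j|$.

On either side of $c$, negative Schwarzian derivative gives the cross-ratio inequality

$$|f(x)-f(\tilde x)|^2\ge|f'(x)f'(\tilde x)|\,|x-\tilde x|^2.$$

Replacing $f$ by $f+\zeta$ changes the divided difference by a factor $1+O(h^{Q-2})$. Indeed, either $\zeta$ vanishes at both points, or the divided difference of $f$ is $\gtrsim h$ in absolute value. Consequently, for $s<t\le s+n$,

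$$\Delta_{t+1}=g_t\Delta_t+r_t+r'_t,$$

where

$$|g_t|\ge(1-o(1/N))\,|f'(x_t)f'(\tilde x_t)|^{1/2},\qquad |r_t|\le\varepsilon\max_{j\le t}|\Delta_j|.$$

The term $r'_t$ is the direct effect of the changed coefficient. It vanishes in case (i). In case (ii), $|r'_t|\le|\Delta_{s+1}|$. We may evaluate this effect at either $x_t$ or $\tilde x_t$, so we can take $r'_t=0$ unless both lie in the support of the bump.

When both do, Lemma B.2 applies to both paths on $[s,t]$. Since $h=o(h')$, both $f'(x_t)$ and $f'(\tilde x_t)$ equal $(1+o(1))f'(x_s)$. Hence $t-s>p_0$ and $|g_{s+1}\cdots g_t|\ge\frac12e^{\lambda(t-s)/2}$.

Put $z_t=\Delta_t/(g_{s+1}\cdots g_{t-1})$. By Lemma A.2(a), every product $|g_j\cdots g_t|$ is $\gtrsim\rho$. Summing the increments of $z_t$ gives

$$|z_t-\Delta_{s+1}|\le\frac{CN\varepsilon}{\rho}\max_j|z_j|+\frac14|\Delta_{s+1}|.$$

As $N\varepsilon/\rho\to0$, we obtain $|z_{s+n+1}|\ge\frac12|\Delta_{s+1}|$. The lower bound on $|g_t|$ finishes the proof. ∎

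**Lemma B.4 (safe segments).** *Given $\varphi$ and $\theta$, there is $K$ with the following property. Put $n_0=\lceil KL\rceil$, and consider the path of length $n_0$ starting at a given time in $[0,N]$. If $f$ is regular, it is safe with probability at most $\eta$. If $f$ is chaotic, the probability that it is safe and its average of $\varphi$ differs from $\mu(\varphi)$ by at least $\theta$ is at most $\eta$.*

*Proof.* Let the path start at time $s+1$. Condition on everything except a coefficient $\xi_{m_1,k}$ with $a_s$ on its plateau. This coefficient has not been read, and $x_{s+1}$ depends on it affinely with slope $\pm\sigma$.

By Lemma B.3, the values that produce the event with a given itinerary form a set of diameter $\lesssim\sigma^{-1}\sup J^{-1}\le(\sigma\rho)^{-1}\sup w$. Summing over itineraries and using Lemma A.2(c) bounds the probability by $C(\sigma\rho)^{-1}e^{-\lambda'n_0}$. Since $\sigma\rho$ is at least a fixed power of $\eta$, a large $K$ suffices. ∎

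### B.3 Deep times are rare

In Lemmas B.5 and B.6, $f$ is chaotic. A *link* is the interval between two consecutive deep times. A time $s\ge t_0$ is *fresh since $t_0$* if

$$\operatorname{dist}(x_s,E')\ge h'\qquad\text{and}\qquad|x_s-x_t|>2h\quad\text{for }t_0\le t<s.$$

**Lemma B.5.** *There is $M_0$, depending only on $Q$ and $d$, such that for every constant $\ell_1$ the following holds with probability at least $1-\eta$. For every $t_0\in[0,N]$, at most $M_0$ links inside $[t_0,t_0+\ell_1L]$ contain a time fresh since $t_0$.*

*Proof.* **Step 1: a fixed starting state.** Start the run from a fixed state $z$, with first coordinate in $I$ and level within $O(\eta N)$ of $a^*$. Fix all $\xi,\xi'$, and reveal the active coefficients $b$ as they are read.

At a fresh time $s$, the point $x_s$ lies on the plateau of an active, unread $b_{m,i}$. The point $x_{s+1}$ depends on it with slope $\pm\delta h^Q$. Condition on all other coefficients, and suppose that the next deep time is $s+n+1$.

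The path from $s+1$ to $s+n+1$ is safe and ends within $\rho$ of $c$. By slow recurrence, its endpoint is at distance $\ge\eta^{o(1)}$ from $E$, so $J^{-1}\le\eta^{-o(1)}w$. By Lemmas B.3 and A.2(b), the conditional probability of a deep time within $\ell_1L$ steps is at most

$$\sum_{n\le\ell_1L}\frac{C\rho}{\delta h^Q}\,\eta^{-o(1)}Z_n\le\eta^{1/4-o(1)}\le\eta^{1/8}.$$

Apply this at the first fresh time, then at the first fresh time after the next deep time, and so on. The event that more than $M_0$ links contain a fresh time has probability at most $\eta^{M_0/8}$.

**Step 2: the actual starting state.** The state at time $t_0$ depends on $b$, so Step 1 does not apply directly. Condition on $b$. The step at time $t_0-1$ reads a new $\xi$ and a new $\xi'$ on their plateaus. Given the other coefficients, they translate $x_{t_0}$ by $\pm\sigma\xi$ and $y_{t_0}$ by $-\eta\sigma\xi'$. The state at time $t_0$ therefore has conditional density at most $(\eta\sigma)^{-(d+1)}$, on a bounded set.

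The active $\xi,\xi'$ read afterwards are independent of the past. Let $q(z,b)$ be the probability, over these coefficients, of the event in Step 1. The probability of that event for the actual run is at most

$$(\eta\sigma)^{-(d+1)}\int\mathbb E_b\,q(z,b)\,dz\lesssim\eta^{M_0/8-(2Q+1)(d+1)}.$$

Take $M_0=8\big((2Q+1)(d+1)+2\big)$ and sum over $t_0$. ∎

**Lemma B.6.** *There are $c_1,C_1>0$ such that the following holds for each constant $\ell\ge2$. If $t_0<\dots<t_M$ are consecutive deep times in $[0,N]$ and $t_M-t_0\le\ell L$, then at least*

$$\Big(\frac{c_1(M-3)}{\log\ell}-C_1\Big)L$$

*times in $[t_0,t_M]$ are fresh since $t_0$.*

*Proof.* We may assume that $M>3$. Apply Lemma A.1 at each deep time, with $u=\varepsilon$ and $\alpha=1-\kappa$. Each link is longer than $n_*\asymp L$.

**Step 1: positions record levels.** For distinct $k,k'<M$, put $\Delta_j=x_{t_k+j}-x_{t_{k'}+j}$ and $\Delta a=a_{t_k}-a_{t_{k'}}$. Then $\eta L\lesssim|\Delta a|\lesssim\ell\eta L$. For $j<n_*$, the mean value theorem gives

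$$\Delta_{j+1}=g_j\Delta_j+\big(\partial_af_a(v_j)|_{a=a^*}+o(1)\big)\big(\Delta a+O(\eta j)\big).$$

Here $|g_0\Delta_0|\lesssim\rho^2=o(\eta)$. For $j\ge1$, Lemma A.1 gives $g_j=f'(v_j)(1+o(1/L))$. Since $\sum_j j/D_j<\infty$, solving the recursion yields

$$\Delta_{j+1}=P_j\,\Delta a\,(\Theta+o(1)),$$

uniformly for $L\lesssim j<n_*$.

Put $s_j=\eta LD_j$. Since $\Theta\ne0$, the $M$ points $x_{t_k+j+1}$, $k<M$, have pairwise distances in $[s_j/C,\ C\ell s_j]$, with $C$ independent of $\ell$.

**Step 2: counting across scales.** Because $D_{j+1}\le BD_j$, we can select $\gtrsim L/\log\ell$ indices $j<n_*$ whose scales $s_j$ lie in $[\eta^{3\kappa},\eta^{2\kappa}]$ and have successive ratios greater than $C^2\ell$.

Let $\mathcal N(s)$ be the largest size of an $s$-separated subset of $\{x_t:t_0\le t\le t_M\}$. For successive selected scales $s_j<s_{j'}$,

$$\mathcal N(s_j/C)\ge\mathcal N(s_{j'}/C)+M-3.$$

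To see this, take a largest $(s_{j'}/C)$-separated set. At most three of its points are within $s_j/C$ of the convex hull of the $M$ points from Step 1. Replace them by those $M$ points.

Summing over scales, the run visits $\gtrsim(M-3)L/\log\ell$ points that are $(\eta^{3\kappa}/C)$-separated.

**Step 3: fresh times.** Discard the $O(L)$ separated points that lie within $2h'$ of $E'$. Join two times in $[t_0,t_M]$ when their positions differ by at most $2h$. The positions in a connected component have diameter at most $2hN=o(h')$. The remaining separated points therefore belong to distinct components, and the earliest time in each of these components is fresh. ∎

**Proposition B.7.** *For every continuous $\varphi$, every $\theta>0$, and all small $\eta$,*

$$\mathbb P\big(|\mu^\eta_{a^*}(\varphi)-\mu(\varphi)|>\theta\big)\le\eta^{1/2}.$$

*Proof.* If $f$ is regular, Lemma B.4 shows that the run enters $O$ within $O(L)$ steps with probability at least $1-\eta$. The closure of $O$ lies in the basin, and the errors tend to zero. The run therefore follows the attracting cycle for all but $o(N)$ of the $N$ steps.

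Let $f$ be chaotic, and take $K$ and $n_0$ from Lemma B.4. We claim that, for a large constant $\ell_1$, the event in Lemma B.5 implies that $[0,N)$ has at most $\theta N/n_0$ deep times.

Suppose otherwise. Then there are at least $\vartheta N/L$ deep times, where $\vartheta=\theta/(2K)$. For an integer $2\le\ell\le\ell_1$, divide $[0,N)$ into intervals of length $\ell L$. Each contains $O(\ell)$ deep times, since links have length $\gtrsim L$. Hence $\gtrsim N/(\ell L)$ of the intervals contain at least $\vartheta\ell/2$ deep times.

Apply Lemma B.6 in each such interval, starting from its first deep time. If $\ell$ is at least a constant $\ell_0$, there are $\gtrsim L\ell/\log\ell$ fresh times. By Lemma B.5 they lie in at most $M_0$ links. So the interval contains a link of length at least $u_\ell=c_2L\ell/\log\ell$. None of these constants depends on $\ell_1$.

The total length of the links in $[0,N)$ is therefore at least

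$$\sum_{\ell_0<\ell\le\ell_1}(u_\ell-u_{\ell-1})\,\#\{\text{links of length}\ge u_\ell\}\ \gtrsim\ N\sum_{\ell_0<\ell\le\ell_1}\frac1{\ell\log\ell}.$$

For large $\ell_1$ this exceeds $N$, which is impossible. The claim follows.

Now divide $[0,N)$ into segments of length $n_0$. Outside an event of probability $O(N\eta)$, all but $\theta N/n_0$ of them are safe, and each safe segment has average within $\theta$ of $\mu(\varphi)$. The total error is at most $\theta+2\theta\|\varphi\|_\infty+o(1)$. Decreasing $\theta$ proves the proposition. ∎

### B.4 Completing the proof

*Proof of Theorem 3.1.* We return to the original probability space. Put

$$X_\eta=\mu^\eta_{a^*}(\varphi),\qquad\bar X_\eta=\mathbb E[X_\eta\mid\mathcal G_\eta],\qquad q_\eta=\mathbb P\big(|X_\eta-\bar X_\eta|>\theta\mid\mathcal G_\eta\big).$$

Consider the event that $f$ is regular, or chaotic with (4). Almost surely on this event, Lemma B.1 and Proposition B.7 give $\bar X_\eta\to\mu_{a^*}(\varphi)$, and $q_\eta\le\eta^{1/2}$ for all small $\eta$.

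The event $\mathcal B_\eta=\{|X_\eta-\bar X_\eta|>\theta,\ q_\eta\le\eta^{1/2}\}$ has probability at most $\eta^{1/2}$. By Fubini's theorem, $\int_0\mathbf 1_{\mathcal B_\eta}\,d\eta/\eta$ converges at zero almost surely. Hence

$$\frac1{\eta_0}\int_0^{\eta_0}\mathbf 1_{\mathcal B_\eta}\,d\eta\le\int_0^{\eta_0}\mathbf 1_{\mathcal B_\eta}\frac{d\eta}\eta\longrightarrow0 .$$

Take all integers $C_0$, all rational $\theta>0$, and a countable dense set of functions $\varphi$. For each fixed level and initial point, we obtain the following almost surely: if $a^*$ is tame, then $W_1(\mu^\eta_{a^*},\mu_{a^*})\to0$ in probability over $\eta$.

By Fubini's theorem, almost every loss has this property for almost every level and $\pi$-almost every initial point. Dominated convergence finishes the proof. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 3.2

By Assumption 2.1(3), the level along any solution of (3) decreases at a rate bounded above and below. With the level as independent variable, the equation becomes

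$$\frac{d(y,\tau)}{da}=\frac{\big(\bar g(a)\nabla A+\nabla R,\ -1\big)}{\bar g(a)\|\nabla A\|^2+\langle\nabla A,\nabla R\rangle}.\tag{9}$$

Near the level set $A=a$, the right side is bounded and Lipschitz in $y$, and it is measurable in $a$. This gives existence and uniqueness.

For the estimates, it suffices to consider deterministic sequences of runs with $\eta\to0$ along which the integral in Theorem 3.1 tends to zero. Pass to a subsequence such that $y_{\lfloor\tau/\eta\rfloor}\to\tilde y(\tau)$ uniformly and $\eta\sum_t\delta_{(\eta t,x_t)}\to d\tau\otimes\nu_\tau$. The limiting level is a bi-Lipschitz function of $\tau$, so we may index these measures by $a$. By (1), $\tilde y$ solves (3) with $\nu_a$ in place of $\mu_a$.

Fix a Lipschitz function $\varphi$, a number $k$, and an interval $\mathcal J$ of levels. In $\eta\sum_{a_t\in\mathcal J}(\varphi(x_t)-k)$, replacing each term by its average over the next $N$ steps costs $O(\eta N)$. Each time $t\ge1$ equals $t(a)$ on a set of levels of length $\asymp\eta$. Taking limits gives

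$$\Big|\int_{\mathcal J}(\nu_a(\varphi)-k)\Big|\frac{d\tau}{da}\Big|\,da\Big|\le C\int_{\mathcal J\cap\mathcal T}|\mu_a(\varphi)-k|\,da+C_{\varphi,k}|\mathcal J\setminus\mathcal T|.$$

By Lebesgue differentiation, $|\nu_a(\varphi)-k|\le C'|\mu_a(\varphi)-k|$ for almost every $a\in\mathcal T$. Taking all rational $k$ and a countable dense set of $\varphi$ shows that $\nu_a=\mu_a$ almost everywhere on $\mathcal T$.

The two versions of (9) thus differ only on a set of measure at most $|\mathcal A\setminus\mathcal T|$. By Grönwall's inequality, their solutions $(y,\tau)$ differ by $O(|\mathcal A\setminus\mathcal T|)$ at each level. This gives the first estimate. Integrating $\Phi$ in the variable $a$ gives the second. ∎

### C.2 Proof of Proposition 3.3

Here $f_a(x)=ax-x^2$ on $[a-1,1]$, which is affinely conjugate to the logistic map with parameter $2-a$. Removing suitable small pieces at the two ends gives $I_a$. The level falls by $\eta(10-x^2/2)$ at each step, so Assumption 2.1 holds. For $-\frac65<a<-1$, the measure $\mu_a$ is carried by an attracting 2-cycle.

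While $|x_t|\le e$, we have $|x_{t+1}|\le(|a_t|+e)|x_t|$. Moreover, $\int_{1/2}^s\log u\,du<0$ for $\frac12<s\le\frac65$. Take $e$ and $\eta$ small, and $|x_0|\le e$. By induction, all partial sums of $\log(|a_t|+e)$ are negative, and they are at most $-c'/\eta$ for some $c'>0$ once $a_t\le-1$. Hence $\mu_a^\eta\to\delta_0\ne\mu_a$. ∎

### C.3 Proof of Corollary 4.1

Put $s=\tanh^2x$. Then $f_a'=a(1-s)(1-3s)-1$. For $a>2$, the fixed point $0$ is repelling, and there is one positive critical point $c_a$, which is nondegenerate. Thus $f_a$ has one positive zero $z_a$.

For $2\le a\le6$, we have $f_a(\frac32)<0$, so $z_a<\frac32$. At $a=2$, we have $f_a(c_a)<c_a<z_a$. At $a=6$, evaluating at $s=\frac13$ gives $f_a(c_a)>\frac32$. Hence $2<a_\star<6$.

The Schwarzian derivative has the sign of

$$2f_a'f_a'''-3(f_a'')^2=8a^2(1-s)\Big[-(1-s)\big(2+3s(1-s)(1-3s)\big)+\frac{2-15s(1-s)}a\Big].$$

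On $[0,\frac32]$ we have $s<\frac56$. For $s\le\frac13$, the first term in brackets is at most $-\frac43$ and the second is at most $1$. For $\frac13\le s\le\frac56$, both terms are negative. So $f_a$ is S-unimodal on $[0,z_a]$.

On a compact subinterval of $(2,a_\star)$, the intervals $I_a=[e_2,z_a-e_1]$ with $0<e_2\ll e_1\ll1$ satisfy Assumption 2.1(2). The quantity in Assumption 2.1(3) equals $2a\tanh^2x$, which is positive on them. Since the run stays away from $x=0$, the perturbation can be cut off there and extended evenly.

Finally, $f_a(x)=(a-1)x-\frac{4a}3x^3+O(x^5)$, so levels slightly above $2$ are regular. Apply (F4) on a range containing both $\mathcal A$ and such a level. It gives $|\mathcal A\setminus\mathcal T|<\theta$ for small $\delta$. Theorems 3.1 and 3.2 give the rest. ∎
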